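\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{The exact error bound of second-order critical points\\
for squared F-norm regularized factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

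\begin{abstract}
We study the squared F-norm regularized factorization, with $r$ columns and
parameter $\lambda$, for recovering a matrix of rank $r^*$. The loss is restricted
strongly convex and smooth with moduli $\alpha$ and $\beta$, and its gradient at the
true matrix has spectral norm at most $\eps$. Tao, Pan and Bi bounded the error of
the second-order critical points of rank at most $r^*$ when $\beta/\alpha\le1.38$.
McRae and Zhang covered all second-order critical points when
$\beta/\alpha<1+2\sqrt{r/r^*}$. Their bound grows like the inverse of the distance to
this threshold, and they left open whether that growth is necessary. We determine the
smallest constant $\Theta$ for which the squared error is at most $r^*\Theta$, for all
values of $\alpha,\beta,\lambda,\eps$ and $r/r^*$. It is the value of an explicit
program in four scalar variables. The inverse growth turns out to be necessary exactly
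when $\lambda<(1+2\sqrt{r^*/r})\eps$; otherwise the growth has exponent $1/2$ or is
absent. If $r\ge3r^*$ and $\lambda\ge4\eps$, the worst-case error equals
$\sqrt{r^*}(\lambda+\eps)/\alpha$ up to and including the threshold and is infinite
beyond it. In that case, up to the threshold, every second-order critical point is a
global minimizer when the loss is convex.
\end{abstract}

\section{Introduction}\label{sec1}

In low-rank matrix recovery one estimates an unknown matrix $M^*\in\R^{n\times m}$ of
small rank $r^*$ from noisy data, a task that arises in statistics, signal processing
and machine learning. The data enter through a smooth loss $f:\R^{n\times m}\to\R$.
For a sampling operator $\mathcal A$ and a noise vector $\omega$, the usual choice is
the least squares loss
\begin{equation}\label{LS}
 f(X)=\tfrac12\|\mathcal A(X-M^*)-\omega\|^2 .
\end{equation}
The nuclear norm regularized model
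\begin{equation}\label{convex}
 \min_{X\in\R^{n\times m}}\big\{f(X)+\lambda\|X\|_*\big\},\qquad\lambda>0,
\end{equation}
has a well developed statistical theory \cite{RFP,CP,NW}, but it is expensive at large
scale. Following Burer and Monteiro \cite{BM}, one therefore fixes $r$ with
$r^*\le r<\min(n,m)$ and solves
\begin{equation}\label{Phi}
 \min_{U\in\R^{n\times r},\,V\in\R^{m\times r}}
 \Big\{\Phi_\lambda(U,V):=f(UV^\T)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)\Big\}.
\end{equation}
Local methods for \eqref{Phi} can be expected to find a \emph{second-order critical
point}, that is, a point with zero gradient and positive semidefinite (PSD) Hessian.
The question is how far $UV^\T$ can be from $M^*$ at such a point. Below, $\alpha$ and
$\beta$ are the restricted strong convexity and smoothness moduli of $f$, and $\eps$
is an upper bound for the spectral norm of $\nabla f(M^*)$.

One line of work asks when all second-order critical points are global minimizers.
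Li, Zhu and Tang \cite{LZT} proved this for \eqref{Phi} when $f$ is well conditioned
and \eqref{convex} has a solution of low rank. For noiseless problems without the
regularizer, Zhang \cite{Zhang21} found the condition $\beta/\alpha<1+2\sqrt{r/r^*}$;
see also \cite{ZBL}. Ouyang, Pong and Yue \cite{OPY} gave sharp conditions for
\eqref{Phi} in terms of the rank of the solution of \eqref{convex}. McRae
\cite{McRae24} showed that this rank is $O(r^*)$ for the loss \eqref{LS} if the
restricted isometry (RIP) constant and $\eps/\lambda$ are small enough.

A second line bounds the distance to $M^*$ directly, as was done for PSD matrices in
\cite{BNS}. For \eqref{Phi}, Tao, Pan and Bi \cite[Theorem 3.1]{TPB} proved
$\|UV^\T-M^*\|_F^2\le C(\alpha,\beta)\,r^*(\lambda^2+\eps^2)$ at the second-order
critical points of rank at most $r^*$, provided that $\beta/\alpha\le1.38$. The
strongest result of this kind that we know is due to McRae and Zhang \cite{MZ}. If
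$\mathcal A$ has RIP constant $\delta<\delta_{\rm crit}:=(1+\sqrt{r^*/r})^{-1}$ of
order $r+r^*$, which corresponds to $\beta/\alpha<1+2\sqrt{r/r^*}$, then by
\cite[Theorem 2]{MZ} every second-order critical point satisfies
\begin{equation}\label{MZbound}
 \|UV^\T-M^*\|_F\le
 \frac{6\sqrt{r^*}\lambda+\sqrt{r+r^*}\,(\eps-\lambda)_+}{\delta_{\rm crit}-\delta}.
\end{equation}
They also treat general convex losses. They show that the threshold and the dependence
of the numerator on the ranks are sharp, and they leave open whether the factor
$(\delta_{\rm crit}-\delta)^{-1}$ is sharp. Related bounds hold under a weaker upper
isometry condition \cite{McRae26} and for global minimizers \cite{Zhang26}.

In this paper we compute the optimal error bound.
\begin{itemize}
\item Theorem \ref{main} identifies the smallest
 $\Theta=\Theta(\alpha,\beta,\lambda,\eps,r/r^*)$ such that
 $\|UV^\T-M^*\|_F^2\le r^*\Theta$ at every second-order critical point. Least squares
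 losses already show that it cannot be lowered.
\item Theorem \ref{one} gives conditions under which the optimal bound is
 $\sqrt{r^*}(\lambda+\eps)/\alpha$, an error that occurs even under full observation.
 One of them allows every $\beta/\alpha\le1+2\sqrt{r/r^*}$. For convex $f$ it also
 yields global optimality, with no assumption on the solutions of \eqref{convex}.
\item Theorem \ref{explicit} gives closed-form bounds, and Theorem \ref{rates} answers
 the question of \cite{MZ}. Near the threshold the optimal bound grows with exponent
 $1$, $1/2$ or $0$, and the exponent is $1$ exactly when
 $\lambda<(1+2\sqrt{r^*/r})\eps$.
\end{itemize}
As in \cite{OPY}, we combine the structure of the gradient at a second-order critical
point with a two-point inequality for the loss, and reduce the resulting matrix
problem to a scalar one. In \cite{OPY} the comparison point solves \eqref{convex}, so
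it shares its singular vectors with its gradient. Here $\nabla f(M^*)$ is arbitrary.
The new step is Lemma \ref{master}, which splits the two-point inequality into two
parts and applies Weyl's inequalities to each part in a different space.

\medskip\noindent
{\bf\large Notation:} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the
spectral, Frobenius and nuclear norms, $\ip\cdot\cdot$ for the trace inner product,
$\sigma_i(\cdot)$ for the $i$th largest singular value and $\col(\cdot)$ for the column
space. For a number or a symmetric matrix, $A=A_+-A_-$ is the decomposition into
positive and negative parts. We assume $\rank(M^*)=r^*\ge1$, and fix $U^*,V^*$ with
$r^*$ columns such that $M^*=U^*{V^*}^\T$ and ${U^*}^\T U^*={V^*}^\T V^*$. The stacked
factors are $W=(U;V)$ and $W^*=(U^*;V^*)$. Throughout,
\[
 q=\frac r{r^*},\qquad\kappa=\frac\beta\alpha,\qquad c=\frac{\alpha+\beta}2,\qquad
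 a=\lambda-\eps,\qquad b=\lambda+\eps .
\]

\section{Preliminaries}\label{sec2}

\subsection{Restricted strong convexity and smoothness}

\begin{definition}
A twice continuously differentiable function $f$ has restricted strong convexity (RSC)
of order $k$ and modulus $\alpha>0$ if $\nabla^2f(X)(H,H)\ge\alpha\|H\|_F^2$ whenever
$X$ and $H$ have rank at most $k$. It has restricted smoothness (RSS) of order $k$ and
modulus $\beta$ if $\nabla^2f(X)(H,H)\le\beta\|H\|_F^2$ for all such $X$ and $H$.
\end{definition}

The following assumption is in force in all results below.

\begin{assumption}\label{ass}
The loss $f$ has RSC of modulus $\alpha$ and RSS of modulus $\beta$, both of order
$r+r^*$, and $\|\nabla f(M^*)\|\le\eps$.
\end{assumption}

Given $X$ of rank at most $r$, let $\Pi_L$ and $\Pi_R$ be the orthogonal projectors
onto $\col(X)+\col(M^*)$ and $\col(X^\T)+\col({M^*}^\T)$, and put
\begin{equation}\label{EN}
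 E=X-M^*,\qquad\Gamma=-\Pi_L\nabla f(X)\Pi_R,\qquad
 G^*=\Pi_L\nabla f(M^*)\Pi_R,\qquad N=\Gamma+G^* .
\end{equation}
The next lemma is the classical two-point inequality for smooth strongly convex
functions (see \cite{THG}), restricted to a subspace.

\begin{lemma}\label{twopoint}
We have $-\ip NE\ge\alpha\|E\|_F^2$ and
\begin{equation}\label{interp}
 \ip{N+\alpha E}{N+\beta E}=\|N\|_F^2+2c\ip NE+\alpha\beta\|E\|_F^2\le0 .
\end{equation}
\end{lemma}
\begin{proof}
The space $\mathcal L=\{H:H=\Pi_LH\Pi_R\}$ contains $X$ and $M^*$, and its elements
have rank at most $\rank(X)+r^*$. On $\mathcal L$, the form
$\int_0^1\nabla^2f(M^*+tE)\,dt$ is therefore represented by a self-adjoint operator
$\mathcal H$ with spectrum in $[\alpha,\beta]$. Since $N=-\mathcal HE$, the claims follow from
$\mathcal H\succeq\alpha I$ and $(\mathcal H-\alpha I)(\mathcal H-\beta I)\preceq0$.
\end{proof}

\subsection{Properties of critical points of $\Phi_\lambda$}

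For a second-order critical point $(U,V)$ we use \eqref{EN} with $X=UV^\T$, and write
\[
 \rho=\rank(X),\qquad\mu=\sigma_r(X).
\]
Thus $\mu=0$ if and only if $\rho<r$. The following description is known; see
\cite{LZT} for the balance, and \cite{HLB,OPY} for the gradient bound. We include the
short proof.

\begin{lemma}\label{structure}
Let $(U,V)$ be a second-order critical point of $\Phi_\lambda$. Then $U^\T U=V^\T V$,
and $X$ has a compact SVD $P\Sigma Q^\T$ such that
\[
 -\nabla f(X)=\lambda PQ^\T+\Gamma_\perp,\qquad P^\T\Gamma_\perp=0,\qquad
 \Gamma_\perp Q=0,\qquad\|\Gamma_\perp\|\le\lambda+\beta\mu .
\]
\end{lemma}
\begin{proof}
The first-order conditions are $\nabla f(X)V=-\lambda U$ and
$\nabla f(X)^\T U=-\lambda V$. They give
$\lambda U^\T U=-U^\T\nabla f(X)V=\lambda V^\T V$. Hence $U=P\Sigma^{1/2}O^\T$ and
$V=Q\Sigma^{1/2}O^\T$, where $P,Q,O$ have $\rho$ orthonormal columns. It follows that
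$\nabla f(X)Q=-\lambda P$ and $\nabla f(X)^\T P=-\lambda Q$, which is the stated
decomposition. For a direction $\Delta=(\Delta_U;\Delta_V)$ and
$H=\Delta_UV^\T+U\Delta_V^\T$,
\begin{equation}\label{hess}
 \nabla^2\Phi_\lambda(U,V)(\Delta,\Delta)=\nabla^2f(X)(H,H)
 +2\ip{\nabla f(X)}{\Delta_U\Delta_V^\T}+\lambda\|\Delta\|_F^2 .
\end{equation}
If $\Gamma_\perp\ne0$, let $(u,v)$ be its leading pair of unit singular vectors. Let
$w\in\R^r$ be a unit vector with $\|Uw\|^2=\|Vw\|^2=\mu$, and take
$\Delta=(uw^\T;vw^\T)$. Then $\rank(H)\le2$ and $\|H\|_F^2=2\mu$, so \eqref{hess} gives
$0\le2\beta\mu-2\|\Gamma_\perp\|+2\lambda$.
\end{proof}

Consequently $\Gamma=\lambda PQ^\T+\Pi_L\Gamma_\perp\Pi_R$. The column and row spaces of
the last term are orthogonal to those of $X$, so its rank is at most $r^*$. We denote
its first $r^*$ singular values by $g_1\ge\dots\ge g_{r^*}$. They are at most
$\lambda+\beta\mu$.

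We also use the usual lifting to PSD matrices,
\[
 \wh X=\tfrac12WW^\T,\qquad\wh M=\tfrac12W^*{W^*}^\T,\qquad\wh E=\wh X-\wh M .
\]
The nonzero eigenvalues of $\wh X$ and $\wh M$ are the nonzero singular values of $X$
and $M^*$. Moreover,
$\ip{\wh X}{\wh M}=\frac14\|U^\T U^*+V^\T V^*\|_F^2\ge\ip{U^\T U^*}{V^\T V^*}=\ip X{M^*}$.
This gives the known inequality (see \cite{LZT})
\begin{equation}\label{lift}
 \|\wh E\|_F\le\|E\|_F .
\end{equation}
Fix a subspace $\mathcal V\subseteq\R^{n+m}$ of dimension exactly $\rho+r^*$ that
contains $\col(W)$ and $\col(W^*)$. We may regard $\wh X,\wh M,\wh E$ as operators on
$\mathcal V$.

\begin{lemma}\label{lifting}
Let $(U,V)$ be a second-order critical point of $\Phi_\lambda$. On $\mathcal V$ there
are an orthogonal projector $\Pi$ of rank $r^*$ with $\Pi\wh E=-\wh E_-$, and a PSD
operator $D$ with $D\wh X=0$, such that
\begin{equation}\label{NE}
 \ip NE\ge\ip{aI+2\eps\Pi+D}{\wh E}.
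\end{equation}
The eigenvalues $d_1\ge\dots\ge d_{r^*}$ of $D$ on $\mathcal V\cap\ker\wh X$ satisfy
$d_l\le(g_l-\lambda)_+\le\beta\mu$.
\end{lemma}
\begin{proof}
The operator $\wh E$ has at most $\rho$ positive and at most $r^*$ negative eigenvalues.
So its $r^*$ smallest eigenvalues on $\mathcal V$ are nonpositive and the others are
nonnegative. Let $\Pi$ project onto the span of eigenvectors for the $r^*$ smallest
ones. For $A\in\R^{n\times m}$ put
$\mathcal S(A)=\left(\begin{smallmatrix}0&A\\A^\T&0\end{smallmatrix}\right)$. Then
\[
 \ip{G^*}E=\ip{\mathcal S(G^*)}{\wh E}\ge-\eps\|\wh E\|_*=\ip{-\eps I+2\eps\Pi}{\wh E}.
\]
Let $D_0=(\mathcal S(\Gamma)-\lambda I)_+$. Its first $r^*$ eigenvalues are
$(g_l-\lambda)_+$, and $D_0\wh X=0$. We have $\ip\Gamma X=\lambda\tr\wh X$ and
$\ip\Gamma{M^*}=\ip{\mathcal S(\Gamma)}{\wh M}\le\ip{\lambda I+D_0}{\wh M}$. Hence
$\ip\Gamma E\ge\ip{\lambda I+D_0}{\wh E}$. Adding the two inequalities gives \eqref{NE},
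with $D$ the compression of $D_0$ to $\mathcal V$. The bounds on $d_l$ follow from
Cauchy interlacing.
\end{proof}

\section{Error bound of critical points}\label{sec3}

Points of rank less than $r$ are easy to treat.

\begin{lemma}\label{deficient}
Let $(U,V)$ be a second-order critical point of $\Phi_\lambda$ with $\rho<r$. Then
$-\nabla f(X)\in\lambda\,\partial\|X\|_*$ and
$\alpha^2\|E\|_F^2\le r^*b^2+\rho\,a_-^2$.
\end{lemma}
\begin{proof}
Here $\mu=0$. The first claim is Lemma \ref{structure}, and $D=0$ in
Lemma \ref{lifting}. By Lemma \ref{twopoint}, \eqref{NE} and the Cauchy--Schwarz inequality,
\[
 \alpha\|E\|_F^2\le b\tr\wh E_--a\tr\wh E_+\le(r^*b^2+\rho\,a_-^2)^{1/2}\|\wh E\|_F .
\]
Now use \eqref{lift}.
\end{proof}

For the remaining points we need a family of inequalities indexed by a multiplier $h$.
Let $h_0=\alpha\beta/c$, so that $\alpha\le h_0\le\min(c,2\alpha)$. For $0<h\le h_0$ put
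$\tau_h=c/h-1\ge0$ and
\begin{align*}
 S_h(x)&=(1+\tau_h)(a+hx)^2-\tau_ha^2=a^2+2cax+chx^2,\\
 S_h^+(x)&=(1+\tau_h)(a+hx)_+^2-\tau_ha^2=S_h\big(\max\{x,-a/h\}\big).
\end{align*}
The function $S_h^+$ is nondecreasing, and it equals $S_h$ on $[0,\infty)$ when $a\ge0$.
The following lemma is proved in Appendix A.

\begin{lemma}\label{master}
Let $(U,V)$ be a second-order critical point of $\Phi_\lambda$ with $\rho\ge r^*$. For
every $h\in(0,h_0]$,
\[
 (\alpha\beta-ch)\|E\|_F^2\le-(\rho-r^*)S_h^+(\mu)
 +r^*\max\Big\{\tau_hb^2,\ \max_{0\le x\le\mu}\big[\tau_h(b+\beta x)^2-S_h^+(x)\big]\Big\}.
\]
\end{lemma}

We now define the constant in the error bound. Let $\varphi(s,y)=(s-\alpha y)(s-\beta y)$ and
\begin{align*}
 \mathcal J(t,x,y,z)&=(q-1+t)\,x^2+t\,y^2+(1-t)\,z^2,\\
 \mathcal C(t,x,y,z)&=(q-1+t)\,\varphi(-a,x)+t\,\varphi(b+\beta x,y)+(1-t)\,\varphi(b,z).
\end{align*}
Call $(t,x,y,z)\in[0,1]\times[0,\infty)^3$ \emph{feasible} if $\mathcal C(t,x,y,z)\le0$
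and, in the case $\lambda\le\eps$, also $t=1$. Set
\begin{equation}\label{Theta}
 \Theta=\max\Big\{\frac{b^2}{\alpha^2},\
 \sup\big\{\mathcal J(t,x,y,z):(t,x,y,z)\text{ is feasible}\big\}\Big\}\in(0,\infty].
\end{equation}
The program describes a diagonal matrix that misses a fraction $t$ of the true
components, each of size $y$. It underestimates the other true components by $z$, and
its remaining components are spurious ones of size $x$. The next lemma, proved in
Appendix B, shows that such matrices do occur.

\begin{lemma}\label{construct}
Let $n,m\ge r+r^*$, and let $(t,x,y,z)$ be feasible with $y>0$ and $tr^*$ an integer.
There are a matrix $M^*$ of rank $r^*$, a loss \eqref{LS} satisfying
Assumption \ref{ass}, and a second-order critical point $(U,V)$ of $\Phi_\lambda$ with
$\|UV^\T-M^*\|_F^2=r^*\mathcal J(t,x,y,z)$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
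Let $0<\alpha\le\beta$, $\lambda>0$, $\eps\ge0$, and let $q\ge1$ be rational.
\begin{itemize}
\item[(i)] If $r=qr^*$ and Assumption \ref{ass} holds, then every second-order critical
 point of $\Phi_\lambda$ satisfies
 \[
  \tfrac14\|WW^\T-W^*{W^*}^\T\|_F^2\le\|UV^\T-M^*\|_F^2\le r^*\Theta .
 \]
\item[(ii)] For every $\Theta'<\Theta$ there are ranks $r^*$ and $r=qr^*$, a matrix
 $M^*$, a loss \eqref{LS} satisfying Assumption \ref{ass}, and a second-order critical
 point with $\|UV^\T-M^*\|_F^2>r^*\Theta'$. If $\lambda\le\eps$ or
 $\Theta=b^2/\alpha^2$, then $(r,r^*)$ may be any pair with ratio $q$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The first inequality is \eqref{lift}. Put $R=\|E\|_F^2/r^*$. If $\rho<r$, then
$R\le(b^2+qa_-^2)/\alpha^2$ by Lemma \ref{deficient}. This is at most $\Theta$: for
$a\ge0$ by definition, and for $a<0$ because the point $t=1$, $x=-a/\alpha$,
$y=(b+\beta x)/\alpha$, $z=0$ is feasible.

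Now let $\rho=r$, so that $\mu>0$. We produce a feasible point with $\mathcal J\ge R$.
Fix $h_1\in(0,h_0)$ with $b^2/h_1^2>R$. Define a compact set $\mathcal K$ of pairs
$(t,x)$, and a number $x_0$ for each pair, by
\[
 \begin{cases}
 \mathcal K=[0,1]\times[0,\mu]\ \text{ and }\ x_0=\mu&\text{if }a>0,\\
 \mathcal K=\{1\}\times[0,\max\{\mu,-a/h_1\}]\ \text{ and }\ x_0=x&\text{if }a\le0 .
 \end{cases}
\]
For $h\in[h_1,h_0]$ and $(t,x)\in\mathcal K$ let
\begin{align*}
 F_h(t,x)&=t\big[\tau_h(b+\beta x)^2-S_h(x)\big]+(1-t)\tau_hb^2-(q-1)S_h(x_0),\\
 \psi(h)&=\max_{\mathcal K}F_h-(\alpha\beta-ch)R .
\end{align*}

\noindent{\bf Step 1: $\psi\ge0$.} For $a>0$ this is Lemma \ref{master}. Let $a\le0$.
Then $S_h^+(0)\le0$, so the entry $\tau_hb^2$ in that lemma can be dropped. Since
$S_h^+$ is nondecreasing, we get
$(\alpha\beta-ch)R\le\tau_h(b+\beta x)^2-qS_h^+(x)$ for some $x\in[0,\mu]$. The right-hand
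side is at most $F_h(1,\max\{x,-a/h\})$.

\medskip\noindent{\bf Step 2: the set $\mathcal K_h$ of maximizers of $F_h$ is connected.}
If a polynomial of degree at most two has more than one maximizer on a compact
interval, then the left endpoint is one of them.

For $a>0$ we have $F_h(t,x)=t\,g(x)+{\rm const}$, where $g$ is such a polynomial and
$g(0)=-a^2<0$. If $g\le0$ on $[0,\mu]$, then $\mathcal K_h$ is the union of
$\{0\}\times[0,\mu]$ and the segments $[0,1]\times\{x\}$ with $g(x)=0$, which is
connected. Otherwise $t=1$ on $\mathcal K_h$ and $0$ does not maximize $g$, so
$\mathcal K_h$ is a single point.

For $a\le0$, the polynomial $F_h(1,\cdot)$ is strictly concave if $\tau_h=0$. If
$\tau_h>0$, its derivative at $0$ is $2\tau_hb\beta-2qca>0$. In both cases
$\mathcal K_h$ is a single point.

\medskip\noindent{\bf Step 3: choice of $h$.} With $y=(b+\beta x)/h$ and $z=b/h$, put
\begin{align*}
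 J&=(q-1)x_0^2+t(x^2+y^2)+(1-t)z^2,\\
 C&=(q-1)\varphi(-a,x_0)+t\big[\varphi(-a,x)+\varphi(b+\beta x,y)\big]+(1-t)\varphi(b,z).
\end{align*}
From $\varphi(s,y)=s^2-2csy+\alpha\beta y^2$ we obtain
\[
 F_h=(\alpha\beta-ch)J-C,\qquad\partial_hF_h=-cJ,\qquad J\ge b^2/h^2 .
\]
By Step 1,
\begin{equation}\label{slack}
 C\le(\alpha\beta-ch)(J-R)\qquad\text{on }\mathcal K_h .
\end{equation}
The set $\mathcal K$ is compact, and $F_h$ and $\partial_hF_h$ are jointly continuous.
By Danskin's theorem \cite{Danskin}, the right and left derivatives of $\psi$ are
therefore $c(R-\min_{\mathcal K_h}J)$ and $c(R-\max_{\mathcal K_h}J)$.

Let $h$ minimize $\psi$ over $[h_1,h_0]$. The right derivative at $h_1$ is negative, so
$h>h_1$, and hence $\max_{\mathcal K_h}J\ge R$. If $h=h_0$, choose a point of
$\mathcal K_h$ with $J\ge R$. If $h<h_0$, then also $\min_{\mathcal K_h}J\le R$, and by
Step 2 we can choose a point of $\mathcal K_h$ with $J=R$. In both cases \eqref{slack}
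shows that the chosen point has $J\ge R$ and $C\le0$.

\medskip\noindent{\bf Step 4: removal of $x_0$.} If $a\le0$, then $x_0=x$ and $t=1$, so
$(t,x,y,z)$ is feasible and $\mathcal J=J\ge R$. Let $a>0$, so that $x_0\ge x$. Keep $t$
and $x$ fixed and regard $J$ and $C$ as functions of $(x_0,y,z)$. The function
$L=\alpha\beta J-C$ is affine, nonincreasing in $x_0$, and nondecreasing in $y$ and $z$.
At the chosen point, $L\ge\alpha\beta R$. First lower $x_0$ to $x$, which keeps $C\le0$.
Then multiply $y$ and $z$ by a common factor, at least $1$, such that $C=0$. This is
possible because $C\to\infty$ with the factor. Neither operation decreases $L$. The
resulting point is feasible and has $\alpha\beta\mathcal J=L\ge\alpha\beta R$.

\medskip\noindent
(ii) Let $I_*\in\R^{n\times m}$ be diagonal with $r^*$ entries equal to one and the rest
zero. Take $M^*=(1+b/\alpha)I_*$ and
$f(X)=\frac\alpha2\|X-M^*+\frac\eps\alpha I_*\|_F^2$. Then $I_*$ solves \eqref{convex},
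so its balanced factorizations minimize $\Phi_\lambda$. Their squared error is
$r^*b^2/\alpha^2$.

Next let $(t,x,y,z)$ be feasible with $\mathcal J>\Theta'$. We may assume $y>0$, since
raising $y$ slightly from $0$ neither increases $\mathcal C$ nor decreases $\mathcal J$.
If $\lambda\le\eps$, then $t=1$ and Lemma \ref{construct} applies for every $r^*$. In
general, $\mathcal C$ is affine in $t$, so the point stays feasible when $t$ is replaced
by one of $\lfloor tr^*\rfloor/r^*$ and $\lceil tr^*\rceil/r^*$. For large $r^*$ we still
have $\mathcal J>\Theta'$, and Lemma \ref{construct} applies.
\end{proof}

In two useful regimes the maximum in \eqref{Theta} is its first entry. Write
\[
 \tau_0:=\tau_{h_0}=\frac{(\kappa-1)^2}{4\kappa}.
\]

\begin{theorem}\label{one}
Suppose that Assumption \ref{ass} and one of the following conditions hold:
\begin{itemize}
\item[(i)] $\kappa\le1+2\sqrt q$, $\ \lambda>\eps$ and $q>1+\tau_0\,b^2/a^2$;
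\item[(ii)] $\kappa\le1.7$ and $\lambda\ge2\eps$.
\end{itemize}
Then every second-order critical point of $\Phi_\lambda$ satisfies
\begin{equation}\label{constone}
 \|UV^\T-M^*\|_F\le\frac{\sqrt{r^*}\,(\lambda+\eps)}\alpha,
\end{equation}
and equality can occur. Under (i) we also have
\[
 \rank(UV^\T)\le r^*\big(1+\tau_0\,b^2/a^2\big)<r .
\]
If (i) holds and $f$ is convex, then $UV^\T$ solves \eqref{convex} and $(U,V)$ is a
global minimizer of $\Phi_\lambda$.
\end{theorem}
\begin{proof}
The case of equality was given in the proof of Theorem \ref{main}(ii).

(i) We use Lemma \ref{master} with $h=h_0$, where its left-hand side vanishes. For $x\ge0$,
\[
 S_{h_0}(x)=(a+\alpha x)(a+\beta x)\ge\big(a+\sqrt{\alpha\beta}\,x\big)^2 .
\]
Suppose that $\rho=r$. Since $S_{h_0}$ is nondecreasing on $[0,\infty)$, the lemma shows
that either $(q-1)a^2\le\tau_0b^2$, or
\[
 \sqrt q\,\big(a+\sqrt{\alpha\beta}\,x\big)\le\sqrt{\tau_0}\,(b+\beta x)
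 \qquad\text{for some }x\ge0 .
\]
The first alternative contradicts (i). So does the second, because
$\sqrt{\tau_0}\,b<\sqrt q\,a$, and $\sqrt{\tau_0}\,\beta\le\sqrt{q\alpha\beta}$ is
equivalent to $\kappa\le1+2\sqrt q$. Hence $\rho<r$, and Lemma \ref{deficient} gives
\eqref{constone}.

If $\rho\ge r^*$, Lemma \ref{master} with $\mu=0$ gives $(\rho-r^*)a^2\le r^*\tau_0b^2$,
which is the rank bound. If $f$ is convex, then $X$ solves \eqref{convex} by
Lemma \ref{deficient}. Finally,
$\Phi_\lambda(U',V')\ge f(U'V'^\T)+\lambda\|U'V'^\T\|_*$ for all $(U',V')$, with equality
at the balanced pair $(U,V)$.

(ii) By Lemma \ref{deficient} we may assume $\rho=r$. Enlarging $\beta$, we may also assume
$\beta=1.7\alpha$. Take $h=\alpha$, so that $\tau_h=0.35$ and
$\alpha\beta-ch=0.35\alpha^2$. Since $b\le3a$, for $\xi=\alpha x\ge0$ we have
\[
 S_h(x)-\tau_h\big[(b+\beta x)^2-b^2\big]\ge a^2-0.87\,a\xi+0.3385\,\xi^2\ge0 .
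\]
Lemma \ref{master} thus gives $0.35\alpha^2\|E\|_F^2\le0.35\,r^*b^2$.
\end{proof}

\begin{remark}\label{rem}
{\bf(i)} If $\kappa\le1+2\sqrt q$, then $\tau_0\le q/(1+2\sqrt q)$. So, for $\lambda>\eps$,
condition (i) of Theorem \ref{one} holds on this whole range of $\kappa$ as soon as
\[
 \Big(\frac{\lambda+\eps}{\lambda-\eps}\Big)^2<\Big(1-\frac1q\Big)(1+2\sqrt q).
\]
This is true for $q\ge3$ and $\lambda\ge4\eps$, where the left side is at most $25/9$ and
the right side exceeds $2.9$. It is also true for any fixed $\lambda>\eps$ once $q$ is
large enough.

\medskip\noindent
{\bf(ii)} Consider the setting of \cite[Theorem 3.1]{TPB}, where $\rho\le r^*$. If
$r>r^*$, Lemma \ref{deficient} gives $\|E\|_F^2\le2r^*(\lambda^2+\eps^2)/\alpha^2$. Its
proof uses only RSC of order $\rho+r^*\le2r^*$, because $H=0$ in the proof of
Lemma \ref{structure}. So no condition on $\beta$ is needed. If $r=r^*$, the hypotheses
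of \cite{TPB} imply Assumption \ref{ass}, and Theorem \ref{main} gives the best constant.
At $\kappa=1.38$, the proof in \cite{TPB} bounds $\|E\|_F$ by about
$295\sqrt{r^*(\lambda^2+\eps^2)}/\alpha$. Theorem \ref{explicit} below gives
$\sqrt{r^*}(1.02\lambda+6.6\eps)/\alpha$ for all $\lambda$, and \eqref{constone} holds
for $\lambda\ge2\eps$.

\medskip\noindent
{\bf(iii)} The global optimality results in \cite{LZT,OPY,MZ} assume that \eqref{convex}
has a solution of low rank. Theorem \ref{one}(i) proves that there is one, and its
threshold involves only the rank of $M^*$. Unlike \cite{McRae24}, it does not need
$\kappa$ to be close to $1$.
\end{remark}

We apply Theorem \ref{one} to the two observation models considered in \cite{TPB}. Both
corollaries follow from Remark \ref{rem}(i).

\subsection{Matrix sensing}

Let $f$ be the loss \eqref{LS}, and suppose that
$(1-\delta)\|H\|_F^2\le\|\mathcal A(H)\|^2\le(1+\delta)\|H\|_F^2$ whenever
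$\rank(H)\le r+r^*$. Then Assumption \ref{ass} holds with $\alpha=1-\delta$,
$\beta=1+\delta$ and $\eps=\|\mathcal A^*(\omega)\|$. The condition
$\kappa\le1+2\sqrt q$ reads $\delta\le\delta_{\rm crit}$.

\begin{corollary}
Let $r\ge3r^*$, $\lambda\ge4\|\mathcal A^*(\omega)\|$ and $\delta\le\delta_{\rm crit}$.
Then every second-order critical point of $\Phi_\lambda$ is a global minimizer,
$UV^\T$ solves \eqref{convex}, and
\[
 \|UV^\T-M^*\|_F\le\frac{\sqrt{r^*}\,(\lambda+\|\mathcal A^*(\omega)\|)}{1-\delta}.
\]
\end{corollary}

For the same parameters, \eqref{MZbound} gives
$6\sqrt{r^*}\lambda/(\delta_{\rm crit}-\delta)$.

\subsection{Weighted principal component analysis}

Let $f(X)=\frac12\|H\circ(X-M^*-\Omega)\|_F^2$, where $\Omega$ is a noise matrix,
$\circ$ is the entrywise product, and the weights satisfy
$0<H_{\min}\le H_{ij}\le H_{\max}$. This loss is strongly convex, with
$\alpha=H_{\min}^2$, $\beta=H_{\max}^2$ and $\eps=\|H\circ H\circ\Omega\|$.

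\begin{corollary}
Let $r\ge r^*\max\{3,(\kappa-1)^2/4\}$ and $\lambda\ge4\eps$. Then, for every
second-order critical point of $\Phi_\lambda$, the matrix $UV^\T$ is the unique solution
of \eqref{convex}, and $\|UV^\T-M^*\|_F\le\sqrt{r^*}(\lambda+\eps)/H_{\min}^2$.
\end{corollary}

\section{Growth of the error bound near the threshold}\label{sec4}

In this section we estimate $\Theta$ in closed form. Put
\[
 \kappa_c=1+2\sqrt q,\qquad\gamma=1-\frac{(\kappa-1)^2}{4q},\qquad
 \chi=(\kappa+3)\eps-(\kappa-1)\lambda=2b-(\kappa+1)a .
\]
The number $\gamma$ has the sign of $\kappa_c-\kappa$ and vanishes to first order at
$\kappa_c$.

\begin{theorem}\label{explicit}
\begin{itemize}
\item[(i)] If $\kappa<\kappa_c$, then
 $\displaystyle\ \alpha\sqrt\Theta\le\frac{\lambda+\eps}{\sqrt\gamma}
 +\frac{\chi_+}\gamma+\sqrt q\,(\eps-\lambda)_+$.
\item[(ii)] If $\kappa\le\kappa_c$, $\chi<0$ and $q>1$, then
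 $\displaystyle\ \alpha\sqrt\Theta\le
 b+b\max\Big\{\frac{2b}{|\chi|},\sqrt{\frac{2q}{q-1}}\Big\}$.
\item[(iii)] If $\kappa>\kappa_c$, then $\Theta=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
For a pair $(t,x)$, with $t=1$ if $a\le0$, write
\[
 s=b+\beta x\ge b,\qquad p=\sqrt{ts^2+(1-t)b^2},\qquad u=b-\kappa a,\qquad v=b-a=2\eps .
\]
Then $u+v=\chi$ and $\kappa\,\varphi(-a,x)=(s-u)(s-v)=s^2-\chi(s-v)-v^2$. The minimum of
$\varphi(s,\cdot)$ is $-\tau_0s^2$, attained at $s/h_0$, and $\kappa\tau_0=q(1-\gamma)$.
So $(t,x)$ extends to a feasible point if and only if
$(q-1+t)(s-u)(s-v)\le q(1-\gamma)p^2$. Since $q-1+t=qt+(q-1)(1-t)$, this is equivalent to
\begin{equation}\label{reduced}
 \gamma p^2-t\chi(s-v)+\Big(1-\frac1q\Big)(1-t)(s-u)(s-v)\le tv^2+(1-t)b^2 .
\end{equation}
Taking $y=s/h_0$ and $z=b/h_0$, and using $h_0\le2\alpha$, we see that
\begin{equation}\label{lower}
 \alpha\sqrt\Theta\ge p/2\qquad\text{whenever \eqref{reduced} holds.}
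\end{equation}

For the opposite direction, give $\R^3$ the semi-inner product with weights
$(q-1+t,\,t,\,1-t)$, and let $\nu=(-a,s,b)$ and $e=(x,y,z)$. The inequality
$\mathcal C\le0$ says $\|\nu-ce\|\le(c-\alpha)\|e\|$. It implies
$\alpha\|e\|^2\le\ip\nu e\le\|\nu_+\|\|e\|$, where $\nu_+$ is the entrywise positive part.
Thus every feasible point satisfies
\begin{equation}\label{upper}
 \alpha\sqrt{\mathcal J}\le p+\sqrt q\,a_- .
\end{equation}
The bounds claimed in (i) and (ii) are at least $b$, so it remains to bound $p$ under
\eqref{reduced}.

(i) If $a>0$, then $u\le b$, $0\le v\le b$ and $0\le t(s-v)\le p$. So \eqref{reduced}
gives $\gamma p^2\le\chi_+p+b^2$, and hence $p\le\chi_+/\gamma+b/\sqrt\gamma$. If $a\le0$,
then $t=1$, $p=s$ and $u,v\ge0$. So \eqref{reduced} gives
$\gamma s^2\le\chi s-uv\le\chi s$, and hence $p\le\chi/\gamma$.

(ii) Since $\chi<0$, we have $a>0$. The three terms on the left of \eqref{reduced} are
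nonnegative, and the right-hand side is at most $b^2$. If $t\ge1/2$, the second term
gives $|\chi|(s-b)\le2b^2$. If $t\le1/2$, the third gives $(1-1/q)(s-b)^2\le2b^2$.
Finally, $p\le s$.

(iii) Since $\gamma<0$, inequality \eqref{reduced} holds for $t=1$ and all large $s$.
Now use \eqref{lower}.
\end{proof}

Part (iii) agrees with the counterexamples in \cite{MZ}. We next show that parts (i) and
(ii) give the true growth. Let
\[
 \lambda_c=\Big(1+\frac2{\sqrt q}\Big)\eps=\Big(1+2\sqrt{\frac{r^*}r}\Big)\eps .
\]

\begin{theorem}\label{rates}
Fix $q\ge1$, $\lambda>0$ and $\eps\ge0$, and let $\kappa\uparrow\kappa_c$. Up to positive
factors that depend only on $q,\lambda,\eps$,
\[
 \alpha\sqrt\Theta\asymp
 \begin{cases}
 (\kappa_c-\kappa)^{-1}&\text{if }\lambda<\lambda_c,\\
 (\kappa_c-\kappa)^{-1/2}&\text{if }\lambda=\lambda_c,
   \text{ or if }\lambda>\lambda_c\text{ and }q=1,\\
 1&\text{if }\lambda>\lambda_c\text{ and }q>1 .
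 \end{cases}
\]
\end{theorem}
\begin{proof}
We have $\gamma\asymp\kappa_c-\kappa$ and
$\chi=2\sqrt q\,(\lambda_c-\lambda)+(\kappa_c-\kappa)a$. The upper bounds therefore follow
from Theorem \ref{explicit}. The last lower bound is $\alpha\sqrt\Theta\ge b$. For the
others we take $\gamma$ small, exhibit a solution of \eqref{reduced} with $s\ge b$, and
apply \eqref{lower}.

If $\lambda<\lambda_c$, then $\chi$ has a positive limit. Take $t=1$ and
$s=\chi/(2\gamma)$. The left side of \eqref{reduced} is $\chi v-\chi^2/(4\gamma)$, which
is negative.

If $\lambda=\lambda_c$, then $v=2\eps>0$ and $\chi\ge0$. Take $t=1$ and $s=v/\sqrt\gamma$.
The left side of \eqref{reduced} is at most $v^2$.

If $q=1$ and $\lambda>\lambda_c$, fix $\gamma\le1/4$, put $t=b^2/(2\gamma s^2)$ and let
$s\to\infty$. The left side of \eqref{reduced} tends to $b^2/2+\gamma b^2$ and the right
side to $b^2$. So \eqref{reduced} holds for large $s$, with $p^2\ge b^2/(2\gamma)$.
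\end{proof}

\begin{remark}
{\bf(i)} In matrix sensing, $\kappa_c-\kappa\asymp\delta_{\rm crit}-\delta$ near the
threshold. Hence the factor $(\delta_{\rm crit}-\delta)^{-1}$ in \eqref{MZbound} is
necessary if and only if $\lambda<(1+2\sqrt{r^*/r})\|\mathcal A^*(\omega)\|$. McRae and
Zhang observed that the regularizer does not move the threshold. Theorem \ref{rates}
shows that it can nevertheless remove the loss of accuracy near the threshold.

\medskip\noindent
{\bf(ii)} The lower bounds for $\lambda\le\lambda_c$, and Theorem \ref{explicit}(iii), use
$t=1$. By Lemma \ref{construct} they are realized for every pair $(r,r^*)$. The lower
bound for $q=1$ and $\lambda>\lambda_c$ uses a small $t$. It concerns bounds that are
uniform in $r^*$, such as \eqref{MZbound} and the bound of \cite{TPB}.
\end{remark}

\section{Conclusion}\label{sec5}

We have found the best constant in the error bound for the second-order critical points
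of \eqref{Phi} under restricted strong convexity and smoothness, and its rate of growth
at the threshold $\beta/\alpha=1+2\sqrt{r/r^*}$. With moderate overparameterization and
regularization the constant does not depend on $\beta$ up to the threshold, and for a
convex loss all these points solve \eqref{convex}. Two questions remain. For a fixed
$r^*$ and $\lambda>\eps$, our examples need $tr^*$ to be an integer, so the worst case at
that particular rank may be smaller than $r^*\Theta$. Also, we have treated only exact
critical points, and the optimal bound for approximate ones is not determined here.

\bigskip\noindent
{\bf\large Appendix A: The proof of Lemma \ref{master}.}

\medskip\noindent
Write $\tau=\tau_h$. Since $h(1+\tau)=c$, inequality \eqref{interp} is the same as
\begin{equation}\label{split}
 (\alpha\beta-ch)\|E\|_F^2\le-I_1-\tau I_2,
\end{equation}
where
\[
 I_1=\|N+hE\|_F^2,\qquad I_2=2h\ip NE+h^2\|E\|_F^2 .
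\]
Take $\Pi$, $D$ and $d_l$ from Lemma \ref{lifting}, and put $x_l=\min\{d_l/h,\mu\}$. Since
$h\le\beta$ and $d_l\le\beta\mu$, we have $d_l\le\beta x_l$.

\medskip\noindent{\bf Step 1: a lower bound for $I_1$.}
We have $N+hE=(\Gamma+hX)-hM^*+G^*$, where $\rank(M^*)=r^*$ and $\|G^*\|\le\eps$. Weyl's
inequalities for singular values give
\[
 \sigma_i(N+hE)\ge\big(\sigma_{i+r^*}(\Gamma+hX)-\eps\big)_+\qquad(i\ge1).
\]
Apart from zeros, the singular values of $\Gamma+hX$ are $\lambda+h\sigma_i(X)$ for
$i\le\rho$, and $g_1,\dots,g_{r^*}$. The first $\rho$ of these numbers are at least
$\lambda+h\mu$. Truncate all of them at $\lambda+h\mu$ and discard the $r^*$ largest. As
$\rho\ge r^*$, there remain $\rho-r^*$ copies of $\lambda+h\mu$ and the numbers
$\min\{g_l,\lambda+h\mu\}$. If $d_l>0$, then $g_l\ge\lambda+d_l$, so the $l$th of these is
at least $\lambda+hx_l$. Therefore
\begin{equation}\label{I1}
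 I_1\ge(\rho-r^*)(a+h\mu)_+^2+\sum_{l:\,d_l>0}(a+hx_l)_+^2 .
\end{equation}

\noindent{\bf Step 2: a lower bound for $I_2$.}
Let $B=aI+2\eps\Pi+D$, an operator on $\mathcal V$. By \eqref{NE} and \eqref{lift},
\[
 I_2\ge2h\ip B{\wh E}+h^2\|\wh E\|_F^2=\|B+h\wh E\|_F^2-\|B\|_F^2 .
\]
Expand $\|B\|_F^2$, using $\dim\mathcal V=\rho+r^*$, $\tr\Pi=r^*$, $\ip\Pi D\le\tr D$ and
$a+2\eps=b$. For either sign of $a$ this gives
\[
 \|B\|_F^2\le\rho a^2+\sum_{l=1}^{r^*}(b+d_l)^2 .
\]
Next, $B+h\wh E\succeq aI+(D+h\wh X)-h\wh M$ and $\rank(\wh M)=r^*$. By Weyl's inequalities
for eigenvalues, for $i\le\rho$ the $i$th largest eigenvalue of $B+h\wh E$ is at least $a$
plus the $(i+r^*)$th largest eigenvalue of $D+h\wh X$. Since $D\wh X=0$, the eigenvalues
of $D+h\wh X$ are $h\sigma_i(X)$ for $i\le\rho$, and $d_1,\dots,d_{r^*}$. Truncating them
at $h\mu$ and discarding the $r^*$ largest leaves $\rho-r^*$ copies of $h\mu$ and the
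numbers $hx_l$. Hence
\begin{equation}\label{I2}
 I_2\ge(\rho-r^*)\big[(a+h\mu)_+^2-a^2\big]
 +\sum_{l=1}^{r^*}\big[(a+hx_l)_+^2-a^2-(b+d_l)^2\big].
\end{equation}

\noindent{\bf Step 3: conclusion.} Inserting \eqref{I1} and \eqref{I2} into \eqref{split}
gives
\[
 (\alpha\beta-ch)\|E\|_F^2\le-(\rho-r^*)S_h^+(\mu)
 +\sum_{l=1}^{r^*}\Big[\tau(b+d_l)^2-S_h^+(x_l)+a_+^2\,\mathbf 1_{\{d_l=0\}}\Big].
\]
If $d_l=0$ and $a>0$, the $l$th summand equals $\tau b^2$. Otherwise it is at most
$\tau(b+\beta x_l)^2-S_h^+(x_l)$, where $x_l\in[0,\mu]$. This proves the lemma.\hfill$\Box$

\bigskip\noindent
{\bf\large Appendix B: The proof of Lemma \ref{construct}.}

\medskip\noindent
As in the counterexamples of \cite{MZ}, the Hessian of the loss will be a rank-one
perturbation of a multiple of the identity. Put $j=tr^*$. Define diagonal $n\times m$
matrices $X,M^*,\Gamma,G^*$ by the following three consecutive blocks, with all other
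entries zero, and let $E=X-M^*$ and $N=\Gamma+G^*$.
\[
 \begin{array}{c|cccc|cc}
 \text{block length}&X&M^*&\Gamma&G^*&E&N\\\hline
 r-r^*+j&x&0&\lambda&-\eps&x&a\\
 r^*-j&x+1&x+1+z&\lambda&\eps&-z&b\\
 j&0&y&\lambda+\beta x&\eps&-y&b+\beta x
 \end{array}
\]
Then $\rank(M^*)=r^*$, $\|E\|_F^2=r^*\mathcal J$ and
$\ip{N+\alpha E}{N+\beta E}=r^*\mathcal C\le0$. With $Z=N+\beta E$, the last inequality
reads $\|Z\|_F^2\le(\beta-\alpha)\ip ZE$. Define
\[
 \mathcal H(Y)=\beta Y-\frac{\ip ZY}{\ip ZE}\,Z\quad\text{if }Z\ne0,\qquad
 \mathcal H(Y)=\beta Y\quad\text{if }Z=0 .
\]
This operator is self-adjoint with spectrum in $[\alpha,\beta]$, and $\mathcal HE=-N$.
Let $f$ be the loss \eqref{LS} with $\mathcal A=\mathcal H^{1/2}$ and
$\omega=-\mathcal H^{-1/2}G^*$. Then $\nabla f(M^*)=G^*$, so Assumption \ref{ass} holds,
and $\nabla f(X)=\mathcal HE+G^*=-\Gamma$.

Let $\Sigma\succeq xI$ be the leading $r\times r$ block of $X$, and put
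$U=(\Sigma^{1/2};0)\in\R^{n\times r}$ and $V=(\Sigma^{1/2};0)\in\R^{m\times r}$. Then
$UV^\T=X$, $\Gamma V=\lambda U$ and $\Gamma^\T U=\lambda V$, so $(U,V)$ is a critical
point. Split a direction as $\Delta_U=(A_1;A_2)$ and $\Delta_V=(B_1;B_2)$, where $A_1$ and
$B_1$ have $r$ rows. The off-diagonal blocks of $H=\Delta_UV^\T+U\Delta_V^\T$ are
$A_2\Sigma^{1/2}$ and $\Sigma^{1/2}B_2^\T$. They are orthogonal to the diagonal matrix $Z$,
so $\mathcal H$ multiplies them by $\beta$. Hence
\[
 \ip H{\mathcal HH}\ge\beta x\big(\|A_2\|_F^2+\|B_2\|_F^2\big).
\]
On the other hand,
\[
 2\ip\Gamma{\Delta_U\Delta_V^\T}\le\lambda\big(\|A_1\|_F^2+\|B_1\|_F^2\big)
 +(\lambda+\beta x)\big(\|A_2\|_F^2+\|B_2\|_F^2\big).
\]
By \eqref{hess}, the Hessian of $\Phi_\lambda$ at $(U,V)$ is PSD.\hfill$\Box$

\end{document}
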